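# How much accuracy can conditional gradient algorithms certify?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The composite conditional gradient algorithm solves norm-penalized smooth convex problems to accuracy $\epsilon$ in $O(LD^2/\epsilon)$ steps. Here $D$ is the radius of the initial level set, of which the user knows only an upper bound $D^+$. We show that this independence of $D^+$ cannot, in general, be extended to deterministic algorithms that must stop with a guarantee. In high dimension, with the norm accessed through linear minimization, they need $\Theta(LDD^+/\epsilon)$ steps. More generally, for every admissible trade-off curve between loss and norm, we determine the best accuracy that can be certified in $m$ steps, up to absolute factors in the accuracy and in $m$. It equals $L/m$ times the product of two radii read off the curve, the larger one truncated at $D^+$. The lower bounds assume $D^+\ge4D$ and an accuracy below the trivial level. The matching algorithm loses a logarithmic factor in the number of steps when the curve is unknown.

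## 1 Introduction

We study learning problems of the form

$$\min_{x\in K}\ f(x)+\kappa\|x\|,\tag{1.1}$$

where $K$ is a closed convex cone and $f$ is a convex loss with $L$-Lipschitz gradient. The composite conditional gradient algorithm (COCG) of [1], see also [8], handles (1.1) using only linear minimization over the part of the unit ball that lies in $K$. Its error at iteration $t$ is at most $8LD^2/(t+1)$, where $D$ is the radius of the initial level set. The algorithm takes as input an upper bound $D^+$ on $D$, and a point stressed in [1] is that $D^+$ does not enter the estimate.

However, $D$ is unknown, so the estimate does not tell the user when to stop. The standard estimate of the duality gap [8, 9], applied on the domain of radius $D^+$, guarantees a stop only after $O(L(D^+)^2/\epsilon)$ iterations. Without a bounded domain the gap may be infinite, which led [13] to require penalties of quadratic growth. Gaps based on dual rescaling [5] need the conjugate of the loss, and so use more than a first-order oracle. We ask whether the guarantee of [1] can be made verifiable, by COCG or by any other algorithm with the same oracles.

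The classical lower bounds [7, 9, 10] concern *finding* an approximate solution. They therefore cannot exceed the order $LD^2/\epsilon$, and they do not answer this question. Accuracy certificates in convex optimization are studied in [11], and the related problem of making gradients small in general norms is studied in [4]. The work closest in spirit to ours is [2], which gives instance-dependent bounds for certified zeroth-order optimization of Lipschitz functions. We know of no earlier characterization of this kind for (1.1).

Our contributions are the following.

- We prove a lower bound on certified accuracy for every admissible loss–norm trade-off curve (Theorem 3.1). It applies to all deterministic algorithms that use the oracles of [1], in dimension proportional to the number of steps, when $D^+\ge4D$ and $\epsilon<\kappa D^+/4$.
- We match this bound by running COCG with an extra convex function of the radius (Theorem 4.2). The match is up to absolute factors given a rough guess of one radius, and up to a logarithm otherwise. With a logarithmic barrier as the extra function, the algorithm needs neither $L$ nor $D^+$. It then stops in $O(LD^2/\epsilon)$ steps whenever $\epsilon$ does not exceed the initial error.
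- We deduce that, without this last condition, the worst-case cost of stopping is $\Theta(LDD^+/\epsilon)$ (Corollary 5.2). Unmodified COCG pays this price even when the condition holds, whatever its memory and its oracle-based stopping rule (Proposition 5.1).

All proofs are in the appendix.

## 2 Problem statement

Let $E$ be a Euclidean space with Euclidean norm $|\cdot|$, let $\|\cdot\|$ be another norm on $E$, and fix $\kappa>0$. The loss $f$ is convex on $K$ and satisfies $\|f'(x)-f'(y)\|_*\le L\|x-y\|$.

**Penalized learning formulation** As in [1], we write (1.1) as

$$\mathrm{Opt}=\min_{z\in K^+}F(z),\qquad F([x;r])=f(x)+\kappa r,\qquad K^+=\{[x;r]:x\in K,\ \|x\|\le r\}.$$

The *profile* of the problem is the convex function

$$\varphi(r)=\kappa r+\min\{f(x):x\in K,\ \|x\|\le r\}-f(0),\qquad r\ge0 .$$

Up to an affine term, this is the trade-off or Pareto curve; compare [3, 8]. We put

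$$D=\sup\{r:\varphi(r)\le0\},\qquad \Delta=-\min\varphi=f(0)-\mathrm{Opt},$$

and we let $\rho\le D$ be the smallest minimizer of $\varphi$. We keep the two assumptions of [1].

**(A) [Minimization oracle]** Given $\eta$, an oracle returns a minimizer $x[\eta]$ of $\langle\eta,x\rangle$ over $\{x\in K:\|x\|\le1\}$.

**(B) [Upper bound]** $D$ is finite, and a bound $D^+\ge D$ is known. We also allow $D^+=\infty$.

We write $\mathcal P(L,D^+)$ for the resulting class of problems, and we put $\sigma(\eta)=-\langle\eta,x[\eta]\rangle$. If $\Delta=0$, then $\sigma(f'(0))\le\kappa$, so one oracle call proves that the origin is optimal. We assume $\Delta>0$ from now on.

**Reliable methods** A *method* is a deterministic procedure that knows $E,\kappa,L,D^+$ and a tolerance $\epsilon$. At step $t$ it names a vector $y_t$ and learns $f$ and $f'$ on all of $K\cap\mathrm{span}\{y_1,\dots,y_t\}$. It then names $\eta_t$ and receives $x[\eta_t]$. This covers all algorithms that make one first-order call and one linear minimization per step. It also covers COCG with any memory and exactly solved auxiliary problems: take $y_t$ to be the previous answer of oracle (A).

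A method is *$\epsilon$-reliable* on $\mathcal P(L,D^+)$ if, whenever it stops on a problem of this class, its output $\hat x\in K$ satisfies $f(\hat x)+\kappa\|\hat x\|\le\mathrm{Opt}+\epsilon$. We ask how early such a method can stop on problems with a given profile.

**Two radii** We call $\varphi:[0,\infty)\to\mathbf R$ *$L$-admissible* if it is convex with $L$-Lipschitz derivative, and

$$\varphi(0)=0,\qquad \varphi'(0)<0,\qquad \varphi'\le\kappa,\qquad D<\infty .$$

The profile of every problem under consideration is $L$-admissible (Appendix A.1). For $\tau>0$, define

$$r_-(\tau):\ \text{the root of }\ \varphi'(r)=-\tau r,\qquad\quad r_+(\tau):\ \text{the smallest root of }\ \varphi'(r)=\tau r,$$

with $r_+(\tau)=\infty$ if the second equation has no root. Then $0<r_-(\tau)<\rho<r_+(\tau)$. Our results are expressed in terms of

$$\mathcal E(\tau)=\tau\; r_-(\tau)\;\min\{r_+(\tau),D^+\}.\tag{2.1}$$

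## 3 Lower bound for penalized learning problems

Since $\Delta\le\kappa D$, the origin always has accuracy $\kappa D^+$. The following result applies below a quarter of this trivial level.

**Theorem 3.1.** *Let $\varphi$ be any $L$-admissible function, let $D^+\ge4D$, and let $m\ge9$ be an integer with $\dim E\ge3m$. Suppose that*

$$0<\epsilon<\min\Big\{\frac{\mathcal E(L/m)}{16},\ \frac{\kappa D^+}{4}\Big\}.$$

*Then, for every method that is $\epsilon$-reliable on $\mathcal P(45L,D^+)$, this class contains a problem with $K=E$ and with profile exactly $\varphi$ on which the method makes at least $m$ steps.*

**Remarks** The method may be designed for the particular function $\varphi$. It only has to remain correct on the other problems of the class. If $D^+=r_+(L/m)=\infty$, the theorem says that no finite accuracy can be guaranteed in fewer than $m$ steps.

The proof attaches $\varphi$ to a chain quadratic, under a norm of total-variation type. It then builds a second loss that agrees with the first, to first order, on a hyperplane containing every point the method has examined. The second loss has a deep well at radius about $\min\{r_+,D^+\}$. The chain quadratic and its adaptive rotation are classical devices of Nemirovski and Nesterov; see [12]. We obtain the second loss by conjugation, as in smooth convex interpolation [14].

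## 4 Conditional-gradient-like algorithm with certified accuracy

Let $\psi$ be one of the functions $\tau r^2/2$ and $-\mu\ln r$, with $\tau,\mu>0$. Put $\Phi([x;r])=F([x;r])+\psi(r)$. We start from the minimizer $z_1$ of $\Phi$ among the points $[0;r]$. Given $z_t=[x_t;r_t]$, we set

$$x_t^+=x[f'(x_t)],\qquad \sigma_t=\sigma(f'(x_t)),\qquad z_{t+1}\in\mathop{\rm Argmin}\big\{\Phi(z):z\in\mathrm{Cone}\{z_t,[x_t^+;1]\}\big\}.\tag{4.1}$$

For $\psi=0$ this is the conic version of COCG [8, 15]. As in [1], the two-dimensional problem is solved exactly.

**Proposition 4.1.** *Consider a problem in $\mathcal P(L,\infty)$.*

*(i) Take $\psi(r)=-\mu\ln r$, and stop as soon as $\sigma_t\le\kappa-\mu/(2r_t)$. Let $R$ be the root of $R\varphi'(R)=\mu$. The algorithm stops within $112LR^2/\mu+4$ steps, and at that moment*

$$F(z_t)-\mathrm{Opt}\le\mu,\qquad \rho\le2r_t\le4R.$$

*If $\mu\le\Delta$, then $R\le D$.*

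*(ii) Take $\psi(r)=\tau r^2/2$, and stop as soon as $\sigma_t\le\kappa+2\tau r_t$. The algorithm stops within $96L/\tau+4$ steps, and at that moment*

$$F(z_t)-\mathrm{Opt}\le2\tau r_t\,\rho,\qquad r_-(\tau)/3\le r_t\le3r_-(\tau).$$

Part (ii) bounds the error in terms of the unknown $\rho$, and part (i) supplies a proven bound on $\rho$. We combine them as follows. Fix an integer $m\ge1$ and put $\tau=L/m$.

1. Run (ii), and call its output $\hat z=[\hat x;\hat r]$.
2. For $k=0,1,\dots$, put $R_k=2^k\hat r/3$. If $R_k\ge D^+$, set $\bar R=D^+$ and go to 3. Otherwise run (i) with $\mu=\tau R_k^2$ for at most $448m+4$ steps. If it stops with $r_t\le4R_k$, set $\bar R=\min\{2r_t,D^+\}$ and go to 3.
3. Output $\hat z$ and $\hat\epsilon=2\tau\hat r\bar R$.

**Theorem 4.2.** *On every problem in $\mathcal P(L,D^+)$, any output of this procedure satisfies $F(\hat z)-\mathrm{Opt}\le\hat\epsilon$. If $\mathcal E(\tau)<\infty$, the procedure returns $\hat\epsilon\le48\,\mathcal E(\tau)$ within*

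$$452\,m\Big(6+\log_2\frac{\min\{r_+(\tau),D^+\}}{r_-(\tau)}\Big)$$

*steps.*

*Suppose instead that stage 2 tries a single supplied radius $\hat R$, and sets $\bar R=D^+$ if that trial fails. Then the procedure takes at most $552m$ steps, and $\hat\epsilon$ is valid for every $\hat R$. Moreover, $\hat\epsilon\le48\,\mathcal E(\tau)$ if $\hat R\le r_+(\tau)<2\hat R$ or if $r_+(\tau)\ge D^+$.*

**Remarks** Let $\varphi$, $D^+$ and $m$ be as in Theorem 3.1. Apply the second part of Theorem 4.2 with $45L$ and $45m$ in place of $L$ and $m$. The two theorems then show that the best accuracy certifiable in $m$ steps on all problems with profile $\varphi$ is

$$\min\{\mathcal E(L/m),\ \kappa D^+\},$$

up to absolute factors in the accuracy and in $m$.

Proposition 4.1(i) with $\mu=\epsilon$ is an $\epsilon$-reliable method in its own right, and it uses neither $L$ nor $D^+$. For $\epsilon\le\Delta$ it stops within $112LD^2/\epsilon+4$ steps. That a barrier parameter bounds a duality gap is classical [6]. Here the barrier pushes the iterates beyond the optimal radius, where the gradients become exactly dual feasible.

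## 5 Consequences for COCG

For finite $D^+$, COCG starts at $z_1=0$ and minimizes $F$ over the triangle with vertices $0$, $z_t$ and $D^+[x_t^+;1]$. The bundle version adds earlier points $z_s$ and $D^+[x_s^+;1]$ to the convex hull. The usual duality gap is

$$\mathrm{gap}_t=\langle F'(z_t),z_t\rangle+D^+(\sigma_t-\kappa)_+ .$$

**Proposition 5.1.** *Consider COCG with any memory.*

*(i) On $\mathcal P(L,D^+)$ we have $F(z_t)-\mathrm{Opt}\le\mathrm{gap}_t$, and $\mathrm{gap}_t\le\epsilon$ for some $t\le16L\rho D^+/\epsilon+4$.*

*(ii) Let $\kappa=1$, $D^+\ge6$ and $n\ge1$. There is an $\ell_1$-penalized least-squares problem in $\mathbf R^{n+1}$, with $L=2$, $D\le3$ and $\Delta\ge1/4$, that has the following property when oracle (A) returns vertices. Equip COCG with any stopping rule and output rule that make it $\epsilon$-reliable on the $\ell_1$-penalized problems of $\mathcal P(2,D^+)$. If it stops on this problem within $n$ steps, then $\epsilon\ge D^+/(12n)$.*

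On the problem in (ii), the barrier algorithm stops within $2016/\epsilon+4$ steps for every $\epsilon\le1/4$, however large $D^+$ is.

**Worst case over profiles** Fix $D_0>0$ and $\Delta_0\ge0$. Let $N(\epsilon)$ be the least number of steps within which a method, $\epsilon$-reliable on $\mathcal P(L,D^+)$, can stop on all problems of that class with $D\le D_0$ and $\Delta\ge\Delta_0$, in every dimension.

**Corollary 5.2.** *If $D^+\ge4D_0$ and $\max\{\epsilon,\Delta_0\}\le10^{-6}\min\{LD_0^2,\kappa D_0\}$, then, up to absolute factors,*

$$N(\epsilon)\asymp\min\Big\{\frac{LD_0D^+}{\epsilon},\ \frac{LD_0^2}{\min\{\epsilon,\Delta_0\}}\Big\}.$$

| Initial error | Steps needed to stop | Attained by |
|---|---|---|
| $\Delta_0\ge\epsilon$ | $LD_0^2/\epsilon$ | barrier, $\mu=\epsilon$ |
| $\epsilon D_0/D^+\le\Delta_0\le\epsilon$ | $LD_0^2/\Delta_0$ | barrier, $\mu=\Delta_0$ |
| $\Delta_0\le\epsilon D_0/D^+$ | $LD_0D^+/\epsilon$ | COCG with $\mathrm{gap}_t$ |

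Table 1: The three regimes of Corollary 5.2. In all three, COCG *finds* an $\epsilon$-solution in $O(LD_0^2/\epsilon)$ steps.

## 6 Conclusion

For deterministic oracle methods in high dimension, the accuracy that can be certified is governed by the product (2.1). The prior bound $D^+$ stays in the rate until the number of steps is large enough that $r_+(L/m)<D^+$. From then on a barrier on the radius removes it, whereas memory alone does not. We do not know whether the logarithm in Theorem 4.2 is necessary, and our lower bounds do not cover randomized methods that may err.

## A Proofs

### A.1 Profiles are admissible

The profile is convex by partial minimization, it is continuous at $0$, and $\varphi(r)-\kappa r$ is nonincreasing. Let $x$ attain the minimum that defines $\varphi(r)$, where $r>0$. Testing the point $(s/r)x$ gives

$$\varphi(s)\le\varphi(r)+c(s-r)+\tfrac L2(s-r)^2\qquad(s\ge0),$$

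with $c=\kappa+\langle f'(x),x\rangle/r$. Hence $\varphi$ is differentiable and $Lr^2/2-\varphi(r)$ is convex, so $\varphi'$ is $L$-Lipschitz. Finally, $\Delta>0$ gives $\varphi'(0)<0$.

Every admissible $\varphi$ has $\varphi(0)=\varphi(D)=0$, $\varphi(\rho)=-\Delta$ and $\varphi'(\rho)=0$. Consequently,

$$\varphi'(0)\ge-L\rho,\qquad \Delta\le\min\{\kappa D,\ L\rho^2/2\},\qquad \varphi'(r)\ge\Delta/D\ \text{ for } r\ge D.\tag{A.1}$$

### A.2 Proof of Theorem 3.1

If $D^+=\infty$, we replace it by a finite value so large that the hypotheses still hold. This only shrinks the class. Put

$$\tau=L/m,\qquad a=r_-(\tau),\qquad b=\min\{r_+(\tau),D^+/4\},\qquad \epsilon'=\tfrac14\min\{\tau ab,\ \kappa D^+\}.$$

Then $\epsilon<\epsilon'$ and $a<\rho\le b$. Also, $|\varphi'(s)|\le\tau s$ on $[a,b]$.

Extend $\varphi$ to $s<0$ by $\varphi(s)=\varphi'(0)s+Ls^2/2$. The extension is convex, its derivative is $L$-Lipschitz and at most $\kappa$, and its minimum is still $-\Delta$. Let

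$$U=\min_{s\in\mathbf R}\{\varphi(s)+\tau s^2/2\}=\varphi(a)+\tau a^2/2\ \ge-\Delta .$$

**Step 1: there is room for a well.** On $\mathbf R^2$, define

$$H(u,v)=\varphi(u)+\tfrac\tau2(u-v)^2+\tfrac\tau2v^2,\qquad P(u,v)=U-\epsilon'+L(u-b)^2+L(v-3b)^2 .$$

Both functions are convex with $2L$-Lipschitz gradient. The tangent plane of $H$ at $(s,0)$ is

$$T_s(u,v)=\varphi(s)+\varphi'(s)(u-s)+\tau s(u-v)-\tau s^2/2 .$$

We claim that $T_s\le P$ for all $s\in\mathbf R$. The minimum of $P-T_s$ equals $U-\epsilon'-J(s)$, where

$$J(s)=\varphi(s)+\varphi'(s)(b-s)-2\tau sb-\frac{\tau s^2}2+\frac{(\varphi'(s)+\tau s)^2+\tau^2s^2}{4L}.$$

It therefore suffices to prove $J(s)\le U-\tau ab/4$.

First let $s\ge0$. Let $\bar s$ be the point of $[a,b]$ nearest to $s$, and put $d=\varphi'(s)-\varphi'(\bar s)$. Convexity and smoothness give

$$\varphi(s)+\varphi'(s)(\bar s-s)\le\varphi(\bar s)-d^2/(2L).$$

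Since $|\varphi'(\bar s)|\le\tau\bar s$, the last numerator in $J(s)$ is at most $2d^2+9\tau^2\max\{s,\bar s\}^2$. As $9\tau\le L$, we obtain

$$J(s)\le\varphi(\bar s)+\varphi'(s)(b-\bar s)-2\tau sb-\tfrac\tau2s^2+\tfrac\tau4\max\{s,\bar s\}^2 .$$

If $s\le a$, then $\bar s=a$ and $\varphi'(s)\le-\tau a$. Hence

$$J(s)\le U-\tau a^2/4-\tau a(b-a)\le U-\tau ab/4 .$$

If $s\ge a$, then $\bar s\le s$ and $\varphi(\bar s)\le\varphi(a)+\tau\bar s^2/2$. Moreover, $\varphi'(s)(b-\bar s)\le\tau\bar s(b-\bar s)$, because $\bar s$ equals $s$ or $b$. Hence

$$J(s)\le\varphi(a)+\tau\bar sb-2\tau sb\le U-\tau ab .$$

Now let $s<0$. Direct expansion gives

$$J(s)-J(0)=s\Big[(L-2\tau)b+\frac{(L+\tau)\varphi'(0)}{2L}\Big]-\frac{L^2-2\tau^2}{4L}\,s^2 .$$

By (A.1), $\varphi'(0)\ge-Lb$, so the bracket is at least $(L-5\tau)b/2\ge0$. Thus $J(s)\le J(0)$, and the claim is proved.

Define $\tilde H=(\max\{H^*,P^*\})^*$, where the star denotes convex conjugation. The maximum is closed, proper and $1/(2L)$-strongly convex. Hence $\tilde H$ is finite and convex, with $2L$-Lipschitz gradient. It lies below $H$ and $P$, and above each of their common affine minorants. In particular $T_s\le\tilde H\le H$ for every $s$. Therefore

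$$\tilde H=H\ \text{ and }\ \nabla\tilde H=\nabla H\ \text{ on the line } v=0,\qquad \tilde H(b,3b)\le U-\epsilon'.\tag{A.2}$$

**Step 2: a minorant that will ensure (B).** Put $\alpha=2(\Delta+\epsilon')/D^+$ and $A(u)=\alpha(u-D^+)$. We have $\epsilon'\le\tau(D^+)^2/64$ and $\epsilon'\le\kappa D^+/4$. Together with (A.1) and $D^+\ge4D$, this gives

$$\alpha\le\kappa,\qquad \alpha\le LD^+,\qquad \alpha\le\Delta/D+\tau D^+/2 .$$

We have $H(u,v)\ge\varphi(u)+\tau u^2/4$, and the right-hand side is at least $A(u)$:

- for $u\le D^+/2$, because $A(u)\le-\Delta$;
- for $D^+/2\le u\le D^+$, because $A(u)\le0\le\varphi(u)$;
- for $u\ge D^+$, because its derivative is at least $\Delta/D+\tau D^+/2\ge\alpha$.

Next, $U-\epsilon'\ge-\alpha D^+/2$ and $-A(b)\ge3\alpha D^+/4$. Thus

$$\min(P-A)=U-\epsilon'-A(b)-\frac{\alpha^2}{4L}\ge\frac{\alpha D^+}4-\frac{\alpha^2}{4L}\ge0 .$$

So $A$ is a common affine minorant of $H$ and $P$, and

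$$\tilde H(u,v)\ge A(u).\tag{A.3}$$

**Step 3: two problems.** Let $w_0,\dots,w_m$ be orthonormal vectors, to be chosen in Step 4. For $x\in E$, write $\xi_i=\langle w_i,x\rangle$, and let $x^\perp$ be the component of $x$ orthogonal to all the $w_i$. Take $K=E$ and

$$\|x\|=\max\{|\xi_0|,\ V(x)/5,\ |x^\perp|\},\qquad V(x)=\sum_{i=0}^{m-1}|\xi_i-\xi_{i+1}|+|\xi_m| .$$

The quadratic form

$$Q(x)=\frac L2\sum_{i=0}^{m-1}(\xi_i-\xi_{i+1})^2-\frac\tau2(\xi_0-\xi_m)^2$$

is nonnegative by the Cauchy–Schwarz inequality. Define the convex losses

$$f(x)=\varphi(\xi_0)-\kappa\xi_0+\frac L2\sum_{i=0}^{m-1}(\xi_i-\xi_{i+1})^2,\qquad \tilde f(x)=\tilde H(\xi_0,\xi_m)-\kappa\xi_0+Q(x).$$

By (A.2), they have the same values and gradients on the hyperplane $\xi_m=0$. In particular, $f(0)=\tilde f(0)=0$.

*Smoothness.* Since $V(x)\ge2|\xi_m|-|\xi_0|$, we have $|\xi_m|\le3\|x\|$. For either loss, the first-order Taylor remainder at an increment $x$ is at most

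$$L(\xi_0^2+\xi_m^2)+\tfrac L2V(x)^2\le\tfrac{45L}2\|x\|^2 .$$

For a convex function on all of $E$, this is equivalent to a $45L$-Lipschitz gradient.

*The profile of $f$ is $\varphi$.* The function $\varphi(u)-\kappa u$ is nonincreasing, so $f(x)\ge\varphi(r)-\kappa r$ whenever $\|x\|\le r$. Equality holds at $x=r\sum_iw_i$, whose norm is $r$.

*The loss $\tilde f$ satisfies (B).* For $r\ge\|x\|$, inequality (A.3) and $\alpha\le\kappa$ give

$$\tilde f(x)+\kappa r\ge A(\xi_0)+\kappa(r-\xi_0)\ge A(r).$$

This is positive for $r>D^+$. Thus both problems belong to $\mathcal P(45L,D^+)$.

*The hyperplane contains no $\epsilon$-solution for $\tilde f$.* If $\xi_m=0$, then $\tilde f(x)+\kappa\|x\|\ge H(\xi_0,0)\ge U$. On the other hand, the point with $\xi_i=b(1+2i/m)$ and $x^\perp=0$ has $V(x)=5b$, $\|x\|=b$ and $Q(x)=0$. By (A.2), its objective value is at most $U-\epsilon'<U-\epsilon$.

**Step 4: the resisting oracle.** Fix a unit vector $w_0$, and run the method for at most $m-1$ steps. When it names $y_t$, choose a unit vector $w_t$ orthogonal to

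$$w_0,\dots,w_{t-1},\qquad y_1,\dots,y_t,\qquad \eta_1,\dots,\eta_{t-1}.$$

When the run ends, complete the orthonormal system with vectors orthogonal to all the $y_s$ and $\eta_s$, and to the output $\hat x$ if there is one. Each choice is subject to at most $3m-1$ linear conditions, so it is possible.

We check that step $t$ can be answered from $w_0,\dots,w_t$ alone. On $\mathrm{span}\{y_1,\dots,y_t\}$ we have $\xi_i=0$ for all $i\ge t$. So on this subspace $f$ and $f'$ involve only $w_0,\dots,w_t$.

Next write $\eta_t=\eta'+\eta''$, with $\eta'\in W_t=\mathrm{span}\{w_0,\dots,w_t\}$ and $\eta''\perp W_t$. By construction, $\eta''$ is orthogonal to all the $w_i$, including the later ones. Setting $\xi_{t+1},\dots,\xi_m$ to zero does not increase the norm and does not change $\langle\eta_t,x\rangle$. Hence a valid answer is

$$x[\eta_t]=x'-\eta''/|\eta''|,$$

where $x'$ minimizes $\langle\eta',\cdot\rangle$ over the $\|\cdot\|$-unit ball of $W_t$. The last term is omitted if $\eta''=0$. A repeated query receives its earlier answer.

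The run is therefore a run on the problem with loss $f$. All the $y_t$ lie in the hyperplane $\xi_m=0$, so it is also a run on the problem with loss $\tilde f$. If the method had stopped, its output would lie in that hyperplane and would not be an $\epsilon$-solution for $\tilde f$. This contradicts reliability. Hence the method makes at least $m$ steps on $f$. ∎

### A.3 Proof of Proposition 4.1

We use a form of the standard argument for conditional gradient gaps [8, 9].

**Lemma A.1.** *Let $C>0$. Suppose that $0\le h_t\le G_t$ and $h_{t+1}\le h_t-\gamma G_t+2C\gamma^2$ for all $t\ge1$ and $\gamma\in[0,1]$. Then for every $\theta>0$ there is $t\le16C/\theta+4$ with $G_t\le\theta$.*

*Proof.* Induction with $\gamma=2/(t+1)$ gives $h_t\le8C/(t+1)$ for $t\ge2$. Put $k=\max\{8C/\theta,2\}$, so that $h_{\lfloor k\rfloor}\le\theta$. Whenever $G_t>\theta$, the choice $\gamma=\min\{1,\theta/(4C)\}$ gives $h_{t+1}<h_t-\theta/k$. Starting from $t=\lfloor k\rfloor$, this can happen fewer than $k$ times in a row. So $G_t\le\theta$ for some $t<2k$. ∎

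By (A.1), $\varphi+\psi$ has compact level sets, so the minima in (4.1) exist. Let $R>0$ be the minimizer of $\varphi+\psi$. It is the root named in (i) for the barrier, and it is $r_-(\tau)$ for the quadratic.

Each $z_t$ minimizes $\Phi$ on its own ray, so

$$\langle F'(z_t),z_t\rangle=-r_t\psi'(r_t).\tag{A.4}$$

Convexity of $F$ then gives, for all $[x;r]\in K^+$,

$$F([x;r])\ge F(z_t)+r_t\psi'(r_t)-(\sigma_t-\kappa)r.\tag{A.5}$$

Write $\beta(r,s)=\psi(r)-\psi(s)-\psi'(s)(r-s)\ge0$, and put

$$h_t=\Phi(z_t)-\min_{K^+}\Phi,\qquad \delta_t=\sigma_t-\kappa-\psi'(r_t),\qquad G_t=R\delta_t-\beta(R,r_t).$$

Applying (A.5) at a minimizer of $\Phi$ gives $h_t\le G_t$. Since $\varphi'(R)=-\psi'(R)$ and $\varphi$ is convex, we also have $h_t\ge(\varphi+\psi)(r_t)-(\varphi+\psi)(R)\ge\beta(r_t,R)$. Thus

$$\beta(r_t,R)\le h_t\le G_t.\tag{A.6}$$

For $\gamma\in[0,1]$, the point

$$z'=\big(1-\gamma R/\max\{R,r_t\}\big)z_t+\gamma R\,[x_t^+;1]$$

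is feasible in (4.1), and its $x$-component is within $2\gamma R$ of $x_t$. We bound $\Phi(z')$ using smoothness of $f$ and (A.4).

- If $r_t\le R$, convexity of $\psi$ gives $\Phi(z')\le\Phi(z_t)-\gamma G_t+2LR^2\gamma^2$.
- If $r_t>R$, the radius of $z'$ equals $r_t$. Then $\Phi(z')\le\Phi(z_t)-\gamma R\delta_t+2LR^2\gamma^2$, and $R\delta_t\ge G_t$.

So Lemma A.1 applies with $C=LR^2$. Below we write $\omega=r_t/R$.

*Part (i).* Here

$$G_t=R(\sigma_t-\kappa)+\mu(1-\ln\omega),\qquad \beta(r_t,R)=\mu(\omega-1-\ln\omega).$$

If the stopping test fails, then

$$G_t/\mu\ge\max\Big\{1-\ln\omega-\frac1{2\omega},\ \ \omega-1-\ln\omega\Big\}>\frac17 .$$

Indeed, the first expression decreases on $[1/2,5/3]$ and exceeds $0.18$ there, while the second exceeds $0.15$ outside this interval. Lemma A.1 with $\theta=\mu/7$ gives the bound on the number of steps.

When the test holds, (A.6) gives $\omega-1-\ln\omega\le1-\ln\omega$, so $r_t\le2R$. Moreover, (A.5) becomes

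$$F([x;r])\ge F(z_t)-\mu+\mu r/(2r_t).$$

At an optimal point of radius $\rho$, this yields both $F(z_t)-\mathrm{Opt}\le\mu$ and $\rho\le2r_t$. Finally, $D\varphi'(D)\ge\Delta$ by (A.1), so $\mu\le\Delta$ implies $R\le D$.

*Part (ii).* Here $\beta(R,r_t)=\beta(r_t,R)=\tau R^2(\omega-1)^2/2$, and the test reads $\delta_t\le\tau r_t$. By (A.6),

$$2G_t\ge R\delta_t\ge\tau R^2(\omega-1)^2 .$$

If the test fails, then $2G_t\ge\tau R^2\max\{\omega,(\omega-1)^2\}>\tau R^2/3$. Lemma A.1 with $\theta=\tau R^2/6$ gives the bound on the number of steps. If the test holds, then $(\omega-1)^2\le\omega$, so $1/3\le\omega\le3$. The error bound is (A.5) at an optimal point of radius $\rho$. ∎

### A.4 Proof of Theorem 4.2

By (B) and Proposition 4.1(i), we always have $\bar R\ge\rho$. Proposition 4.1(ii) then shows that $\hat\epsilon$ is valid and that $\hat\epsilon\le6\tau r_-\bar R$. It remains to prove $\bar R\le8\min\{r_+,D^+\}$ and to count the steps.

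Suppose a trial radius satisfies $\hat R\le r_+<2\hat R$, and let $\mu=\tau\hat R^2$. Then $r_+\varphi'(r_+)=\tau r_+^2\ge\mu$, so the root $R$ in Proposition 4.1(i) is at most $r_+<2\hat R$. The barrier run therefore stops within $448m+4$ steps, with $r_t\le4\hat R$. Such a trial always succeeds.

Since $r_-/9\le R_0\le r_-<r_+$, stage 2 ends at an index $k$ with $R_k\le r_+$. Both ways of ending give $\bar R\le\min\{8R_k,D^+\}$, as required.

Stage 1 takes at most $100m$ steps, and each barrier run takes at most $452m$. The number of runs is at most $1+\log_2(9\min\{r_+,D^+\}/r_-)$. This proves the first part. The second part follows from the same estimates with a single trial, using $\bar R\le D^+$ in the case $r_+\ge D^+$. ∎

### A.5 Proof of Proposition 5.1

*Part (i).* Each $z_t$ minimizes $F$ over a convex set that contains the origin. Hence

$$\langle F'(z_t),z_t\rangle\le0.\tag{A.7}$$

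Put $h_t=F(z_t)-\mathrm{Opt}$ and $G_t=(\rho/D^+)\,\mathrm{gap}_t$. By convexity and (A.7),

$$0\le h_t\le\langle F'(z_t),z_t\rangle+\rho(\sigma_t-\kappa)_+\le G_t\le\mathrm{gap}_t .$$

Let $z^+=D^+[x_t^+;1]$ if $\sigma_t>\kappa$, and let $z^+=0$ otherwise. The point $z_t+\gamma(\rho/D^+)(z^+-z_t)$ is feasible in the auxiliary problem. Since $r_t\le D^+$, its $x$-component is within $2\gamma\rho$ of $x_t$. Therefore $h_{t+1}\le h_t-\gamma G_t+2L\rho^2\gamma^2$. Now apply Lemma A.1 with $\theta=\rho\epsilon/D^+$.

*Part (ii).* Put $\delta=1/(2n)$ and $Y=D^+/3\ge2$. For $x\in\mathbf R^n$, let $s(x)$ be the sum of its entries. On $\mathbf R^n\times\mathbf R$, let

$$f(x,\zeta)=\tfrac12(s(x)-2)^2+\tfrac12|x|^2+q(\zeta),\qquad q(\zeta)=\Big(\zeta-\frac{1+\delta}2\Big)^2 .$$

Define $\tilde f$ in the same way, with $q$ replaced by

$$\tilde q(\zeta)=q(0)-(1+\delta)\zeta+(\zeta-Y)_+^2 .$$

Both losses have $L=2$ in the $\ell_1$ norm, and they have the same values and gradients on the hyperplane $\zeta=0$.

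Since $f\ge0$ and $f(0)\le3$, the first problem has $D\le3$. The point $(1/2,0,\dots,0)$ shows that $\Delta\ge1/4$. Since $\tilde f\ge-(1+\delta)Y\ge-D^+/2$, the second problem has level-set radius at most $3+D^+/2\le D^+$.

We show by induction that the first $n$ oracle answers lie in the hyperplane $\zeta=0$. Let $t\le n$, and suppose that the earlier answers do. Then the iterate has the form $(x,0)$, where $x$ has at most $t-1$ nonzero entries. If $s=s(x)>0$, then (A.7) gives

$$0\ge(s-2)s+|x|^2+r_t\ge(s-2)s+\frac{s^2}{t-1}+s .$$

So in all cases $s\le1-1/t$. At a zero entry of $x$, the partial derivative of $f$ has magnitude $2-s\ge1+1/n$. This exceeds $|q'(0)|=1+\delta$, so the oracle does not select the last coordinate.

The first $n$ steps are therefore identical on the two problems. If the method stops within them, it returns the same point on both. Let $\hat\zeta$ be the last coordinate of that point. Both objectives are separable in $x$ and $\zeta$, so there are two cases.

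- If $\hat\zeta\le Y/2$, comparison with $\zeta=Y$ shows that the error for $\tilde f$ is at least $\delta(Y-\hat\zeta)\ge\delta Y/2$.
- If $\hat\zeta>Y/2$, the error for $f$ is at least $(\hat\zeta-\delta/2)^2\ge(Y-1/2)^2/4\ge Y/4\ge\delta Y/2$.

Hence $\epsilon\ge\delta Y/2=D^+/(12n)$. ∎

### A.6 Proof of Corollary 5.2

The upper bound follows from Proposition 5.1(i), and from Proposition 4.1(i) with $\mu=\min\{\epsilon,\Delta_0\}$.

For the lower bound, put $L_0=L/45$ and

$$M_1=\frac{L_0D_0^2}{128\epsilon},\qquad M_2=\min\Big\{\frac{L_0D_0D^+}{64\epsilon},\ \frac{L_0D_0^2}{8\Delta_0}\Big\},\qquad M=\max\{M_1,M_2\}.$$

The number $M$ has the order claimed, and $M>100$. Choose an integer $m\in[M/2,M)$. If $M=\infty$, choose an arbitrary integer $m\ge M_1$. Set

$$\tau=L_0/m,\qquad \lambda=\max\{\tau,\ 8\Delta_0/D_0^2\}.$$

Then $\lambda\le256\max\{\epsilon,\Delta_0\}/D_0^2\le\min\{L_0,\kappa/D_0\}$. Hence the function defined by

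$$\varphi(0)=0,\qquad \varphi'(r)=\min\{\lambda(r-D_0/2),\ \kappa\}$$

is $L_0$-admissible, with $D=D_0$ and $\Delta=\lambda D_0^2/8\ge\Delta_0$. It satisfies

$$r_-(\tau)=\frac{\lambda D_0}{2(\lambda+\tau)}\ge\frac{D_0}4,\qquad r_+(\tau)\ge\frac{D_0}2 .$$

If $M=M_1$, then $\mathcal E(\tau)\ge L_0D_0^2/(8m)>16\epsilon$. If $M=M_2$, then $\lambda=\tau$, so $r_+(\tau)=\infty$ and $\mathcal E(\tau)=L_0D_0D^+/(4m)>16\epsilon$. In both cases $\epsilon<\kappa D^+/4$, and Theorem 3.1 gives $N(\epsilon)\ge m$. ∎
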